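\documentclass[acmsmall,nonacm]{acmart}
\usepackage{mathpartir}

\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\idc}{\mathsf{id}}
\newcommand{\btt}{\mathsf{tt}}
\newcommand{\bff}{\mathsf{ff}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Der}{\mathcal{D}}
\newcommand{\rb}[1]{\lceil #1 \rceil}
\newcommand{\body}{\mathrm{def}}
\newcommand{\reduce}{\mathtt{reduce}}
\newcommand{\apply}{\mathtt{apply}}
\newcommand{\wait}{\mathtt{wait}}
\newcommand{\solve}{\mathtt{solve}}
\newcommand{\rn}[1]{\textsc{#1}}

\begin{document}
\title{The Optimal Cost of Branching in Lazy, Concurrent Convertibility Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convertibility checker of Courant and Leroy explores concurrently the ways
of unfolding defined constants. Its known time bound is exponential in the whole
size of the best derivation of the answer. They conjectured that a better
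schedule achieves $\bigO((r+f)K^b)$ for some constant $K$, where $r$, $f$ and $b$
count the reduction steps, forced steps and branching steps of that derivation.
This paper proves the bound for a reorganized version of their checker, in a
model where an evaluator transition has unit cost, and determines the best
constant. It is $K=\max(k,\varphi^2)$, where $\varphi$ is the golden ratio and
$k$ bounds the number of arguments among which a refutation chooses. At the
price of a factor at most $b+1$, the exponent can be lowered to the largest
number of branching steps on a single branch. No sound deterministic algorithm
achieves a smaller $K$. This lower bound is unconditional. It concerns time
bounds that, like the conjectured one, do not involve the size of the input, and
its $\varphi^2$ part uses recursive definitions.
\end{abstract}

\maketitle

\section{Introduction} \label{s:intro}

A checker for dependent types must repeatedly decide whether two lambda-terms
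are equal up to computation. When the terms mention defined constants, there are
many ways to proceed. Faced with $c~t \approx c~u$, the checker can compare $t$
with $u$, unfold $c$ on the left, or unfold $c$ on the right. One choice may
succeed at once while another starts a computation of astronomical length.

Courant and Leroy~\cite{CL} pursue all these choices concurrently, on top of a
shared call-by-need evaluator. Their main complexity result, proved
in~\cite[chapter~12]{Courant}, compares the checker with the best sequence of
choices. If the answer has a derivation of size $s$, the checker stops in time
$\bigO((k+1)^{2s})$, where $k\ge1$ bounds the arity of applications. Every step
of the derivation appears in the exponent, including the evaluation steps, which
involve no choice.

They therefore write $s=r+f+b$, where $r$ counts reduction steps, $f$ counts
\emph{forced} inferences, and $b$ counts \emph{branching} inferences, at which
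several rules apply. They conjecture~\cite[\S9]{CL} that giving unequal shares
of time to the processes leads to a bound $\bigO((r+f)K^b)$ for some constant
$K\ge2$.

This paper establishes that bound and finds the least $K$ for which it holds.
Let $\varphi$ be the golden ratio and
\[ K_* ~=~ \varphi^2 ~=~ (3+\sqrt5)/2 ~=~ 2.618\ldots \]
A checker is \emph{sound} if it never gives a wrong answer.

\begin{theorem} \label{t:main}
Consider the untyped lambda-calculus with possibly recursive definitions, and
measure derivations and time as in \S\ref{s:derivations}. For every integer
$k\ge1$ and real $K\ge1$, the following are equivalent.
\begin{enumerate}
\item Some sound deterministic checker stops in time $\bigO((r+f)K^b)$ whenever
its input has a derivation with parameters $r,f,b$ in which every choice of a
differing argument is made among at most $k$ arguments.
\item $K \ge \max(k,K_*)$.
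\end{enumerate}
\end{theorem}

The checker that attains the bound keeps the evaluator and the inference rules
of~\cite{CL}, but regroups and reschedules the processes. Choices of a differing
argument occur only in refutations, so on convertible terms the base is $K_*$
whatever the arities. On such terms we prove more than was conjectured. Let $d$
be the largest number of branching inferences \emph{on one branch} of the
derivation. The running time is
\[ \bigO\big((r+f)\,(b-d+1)\,K_*^{\,d}\big), \]
so the costs of independent choices are no longer multiplied together. A variant
runs in time $\bigO(W\log W)$ with $W=s\cdot\min(K_*^d,(d+2)^{3h+1})$, where $h$
is the nesting depth of the rule that compares the arguments of a constant. This
is polynomial in $s$ for each fixed $h$.

The lower bound holds for all deterministic algorithms, and in particular for
all such schedulers. It uses large inputs. For bounds that include a polynomial
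in the input size, we show that a base below $K_*$ would give a
$2^{(1-\varepsilon)n}$ algorithm for the satisfiability of circuits with $n$
inputs.

Section~\ref{s:intuitions} explains where $K_*$ comes from.
Section~\ref{s:derivations} defines derivations and their cost.
Section~\ref{s:scheduling} describes the scheduler and section~\ref{s:testing}
the checker. Section~\ref{s:analysis} proves the upper bound, which
section~\ref{s:extensions} refines. Section~\ref{s:lower} proves the lower bound.
Sections~\ref{s:related} and~\ref{s:conclusions} discuss related work and open
questions.

\section{Intuitions on the cost of branching} \label{s:intuitions}

Consider a goal $t_0\approx u_0$ in which both sides are applied constants.
Repeatedly unfolding the head constant produces two chains $t_0,t_1,\ldots$ and
$u_0,u_1,\ldots$. Suppose that they end at $t_p$ and $u_q$, the first terms
whose heads are not constants. Splitting the available time equally between the
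three options at every goal suggests the base $3$. This is wasteful, because the
order of the unfoldings is irrelevant. The real alternatives are these:
\begin{itemize}
\item compare the arguments of $t_i$ and $u_j$ for some $i<p$ and $j<q$, which
takes $i+j+1$ branching steps;
\item compare $t_p$ and $u_q$, which takes only $\min(p,q)$ branching steps,
since unfolding is forced once one chain has ended.
\end{itemize}
To obtain the base $K$, we want to give a fraction $K^{-n}$ of the time to an
alternative that takes $n$ branching steps. The fractions add up to
\[ \frac{K}{(K-1)^2}\,(1-K^{-p})(1-K^{-q}) + K^{-\min(p,q)}. \]
Since $K_*=(K_*-1)^2$, we have, for all $p,q\ge0$,
\begin{equation} \label{e:kraft}
\sum_{i<p}\sum_{j<q}K_*^{-(i+j+1)} + K_*^{-\min(p,q)}
~=~ (1-K_*^{-p})(1-K_*^{-q})+K_*^{-\min(p,q)} ~\le~ 1 .
\end{equation}

Now consider $x~t_1\cdots t_n\approx x~u_1\cdots u_n$. A proof of convertibility
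must treat every pair of arguments. It loses nothing by treating them one after
the other, each with the undivided share. Only a search for a difference needs
to run them in parallel. We therefore use separate searches for the two answers.

Finally, evaluations are shared, so a fast process may need a value whose
computation was started by a slow one. We give evaluations no share of their
own. Whoever needs a value spends its own steps on it.

One might hope to beat $K_*$ by exploring the two terms separately and matching
the results in a table, since each side offers only about $\varphi^b$
possibilities. Section~\ref{s:lower} defeats this idea. Forced unfoldings let one
side communicate its choices to the other almost for free, after which the
computation depends on the choices of both.

\section{Derivations and their cost} \label{s:derivations}

\subsection{The source language and the inference rules}

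Terms are given by $t,u ::= x \mid \lambda x.t \mid t~u \mid c$. Each constant
$c$ has a definition $\body(c)$, which may be recursive, and $\delta$-reduction
replaces $c$ by $\body(c)$. An input consists of the definitions and two terms.
The free variables of the input are never bound and act as opaque symbols. Being
an orthogonal, left-normal rewriting system, $\beta\delta$-reduction is
confluent, and leftmost reduction reaches the normal form of every term that has
one~\cite{Klop}.

We write $t{\downarrow}$ for the result, if any, of weak head $\beta$-reduction
of $t$. It is \emph{folded} if it has the form $c~\vec t$. Otherwise it is an
abstraction or has the form $x~\vec t$, and we call it \emph{rigid}.

\begin{figure}
\begin{mathpar}
\inferrule*[right=unfold-l]{\body(c)~\vec t \approx u : B}{c~\vec t \approx u : B}
\and
\inferrule*[right=unfold-r]{t \approx \body(c)~\vec u : B}{t \approx c~\vec u : B}
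\and
\inferrule*[right=lam]{t \approx u : B}{\lambda x.t \approx \lambda x.u : B}
\and
\inferrule*[right=const]{t_1\approx u_1:\T \quad\cdots\quad t_n\approx u_n:\T}
  {c~t_1\cdots t_n \approx c~u_1\cdots u_n : \T}
\and
\inferrule*[right=var-1]{t_1\approx u_1:\T \quad\cdots\quad t_n\approx u_n:\T}
  {x~t_1\cdots t_n \approx x~u_1\cdots u_n : \T}
\and
\inferrule*[right=var-3]{t_i\approx u_i:\F}
  {x~t_1\cdots t_n \approx x~u_1\cdots u_n : \F}
\and
\inferrule*[right=clash]{t,u \text{ rigid and of different shapes}}{t\approx u:\F}
\end{mathpar}
\caption{The inference rules. Two rigid terms have the same shape if both are
abstractions, or both apply the same variable to equally many arguments.}
\label{f:rules}
\end{figure}

Figure~\ref{f:rules} gives the rules for goals $t\approx u:B$, with
$B\in\{\T,\F\}$. They are those of~\cite[\S9]{CL}, with the failure axioms merged
and the $\beta$-steps left implicit. As in the machine of~\cite{CL}, both sides
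are evaluated first: a rule applies to $t\approx u:B$ when $t{\downarrow}$ and
$u{\downarrow}$ exist and match its conclusion. An unfolding rule leaves the
other side unchanged. A derivation with $B=\F$ is a \emph{refutation}.

\begin{lemma} \label{l:rules}
If $t\approx u:B$ is derivable, then $B=\T$ exactly when $t$ and $u$ are
$\beta\delta$-convertible. If $t$ and $u$ have $\beta\delta$-normal forms, then
$t\approx u:B$ is derivable for some $B$.
\end{lemma}
\begin{proof}
Reduction preserves the shape of a rigid term. By confluence, two rigid terms
are thus convertible exactly when they have the same shape and convertible
components. The first claim follows by induction on the derivation. For the
second, leftmost reduction starts with weak head $\beta$-steps and head
unfoldings, so the unfolding rules lead to two rigid terms. Their components
have smaller normal forms, and we conclude by induction.
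\end{proof}

\subsection{Call-by-need evaluation}

We recall the evaluator of~\cite[\S4]{CL}, speaking of \emph{thunks}
$\alpha,\gamma,\delta$ in place of channels. An environment $e$ maps variables
to thunks, and a stack $\pi$ is a list of thunks. A value $v$ is a closure
$\langle x,t,e,y,\delta\rangle$, an applied variable $[x~\pi]$, or an applied
constant $[c~\pi]@\delta$. A thunk is \emph{finished} when its state is a value.
Initially there is a thunk in state $\reduce~t~\emptyset~\epsilon$ for each of
the two input terms $t$, and a thunk $\kappa_c$ in state
$\reduce~\body(c)~\emptyset~\epsilon$ for each constant. The transitions of a
thunk are:
\[
\begin{array}{r@{~\to~}l@{\qquad}l}
\reduce~(t~u)~e~\pi & \reduce~t~e~(\gamma\cdot\pi)
   & \text{new } \gamma:\reduce~u~e~\epsilon\\
\reduce~(\lambda x.t)~e~\pi & \apply~\langle x,t,e,y,\delta\rangle~\pi
   & \text{new } y,\ \gamma:[y],\ \delta:\reduce~t~(e,x\mapsto\gamma)~\epsilon\\
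\reduce~x~e~\pi & \wait~e(x)~\pi & x\in\mathrm{Dom}(e)\\
\reduce~x~e~\pi & \apply~[x]~\pi & x\notin\mathrm{Dom}(e)\\
\reduce~c~e~\pi & \apply~([c]@\kappa_c)~\pi\\
\wait~\gamma~\pi & \apply~v~\pi & \gamma \text{ finished with value } v\\
\apply~v~\epsilon & v\\
\apply~\langle x,t,e,y,\delta\rangle~(\gamma\cdot\pi)
   & \reduce~t~(e,x\mapsto\gamma)~\pi & \text{(a $\beta$-transition)}\\
\apply~[x~\pi']~\pi & [x~\pi'\pi] & \pi\ne\epsilon\\
\apply~([c~\pi']@\delta)~\pi & [c~\pi'\pi]@\gamma
   & \pi\ne\epsilon,\ \text{new } \gamma:\wait~\delta~\pi
\end{array}
\]
An execution performs these transitions in any order. We name each new thunk or
variable after its creator and the rank of the creating transition. A transition
depends only on the state of its thunk and on the value of a finished thunk. By
induction on executions, the sequence of states of a thunk therefore does not
depend on the order. We say that $\alpha$ \emph{waits for} $\gamma$ if this
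sequence contains a state $\wait~\gamma~\pi$.

Let $\rb\alpha$ be the term represented by the \emph{initial} state of $\alpha$.
States and values represent terms as follows, where $t[e]$ substitutes
$\rb{e(x)}$ for each $x$:
\begin{gather*}
\rb{\reduce~t~e~\pi}=t[e]~\rb\pi \qquad
\rb{\wait~\gamma~\pi}=\rb\gamma~\rb\pi \qquad
\rb{\apply~v~\pi}=\rb v~\rb\pi\\
\rb{\langle x,t,e,y,\delta\rangle}=(\lambda x.t)[e] \qquad
\rb{[x~\pi]}=x~\rb\pi \qquad \rb{[c~\pi]@\delta}=c~\rb\pi .
\end{gather*}
By construction, a closure represents $\lambda y.\rb\delta$, and in
$[c~\pi]@\delta$ we have $\rb\delta=\body(c)~\rb\pi$. Let $m(\alpha)$ be the
length of the weak head $\beta$-reduction of $\rb\alpha$.

\begin{lemma} \label{l:eval}
An execution that contains $\alpha$ can be extended to finish $\alpha$ if and
only if $\rb\alpha{\downarrow}$ exists. The value then represents
$\rb\alpha{\downarrow}$, and $m(\alpha)$ is the number of $\beta$-transitions of
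$\alpha$ plus the sum of $m(\gamma)$ over its states $\wait~\gamma~\pi$.
\end{lemma}
\begin{proof}
By induction on executions, a $\beta$-transition performs one weak head step on
the represented term, a transition out of $\wait~\gamma~\pi$ performs
$m(\gamma)$ steps, and the others perform none. Values represent weak head
normal forms. This proves everything except the ``if'' direction.

For that direction, use induction on $m(\alpha)$, then on the rank of creation
of $\alpha$. The $\beta$-transitions cut the history of $\alpha$ into at most
$m(\alpha)+1$ \emph{segments}. A segment pushes the arguments of one application
of the input, then makes at most three more transitions, with at most one wait.
If it waits for $\gamma$, then $m(\gamma)\le m(\alpha)$. The inequality is strict
except possibly in the first segment, where $\gamma$ is older than $\alpha$.
Hence every wait can be completed.
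\end{proof}

\subsection{Measuring a derivation} \label{s:measure}

We label each goal of a derivation $\Der$ with a triple $(\alpha,\alpha',\xi)$
of two thunks and a list of pairs of variables. The root carries the two input
thunks and the empty list. An unfolding replaces a thunk by the component
$\delta$ of its value. Rule \rn{lam} passes to the components $\delta,\delta'$ of
the two closures and appends $(y,y')$ to $\xi$. The other rules pass to argument
thunks. By Lemma~\ref{l:eval}, the two sides of the goal are $\rb\alpha$ and
$\rb{\alpha'}$, once each variable listed in $\xi$ is renamed after the last
position at which it occurs on its side. The applicable rules can thus be read
off the two values and $\xi$.

A thunk is \emph{needed} if it labels a goal or a needed thunk waits for it. By
Lemma~\ref{l:eval}, needed thunks are finitely many and can all be finished, so
waiting is acyclic on them.

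An inference is \emph{branching} if another rule instance applies to the same
goal. This happens when both sides are folded, and for \rn{var-3} with $n\ge2$
arguments, which offers $n$ choices of position. Other inferences are
\emph{forced}. For an inference $\rho$, let $d(\rho)$ count the branching
inferences on the path from the root to $\rho$, including $\rho$. The parameters
of $\Der$ are:
\begin{itemize}
\item $r$, the total number of transitions of the needed thunks, so that shared
work counts once;
\item $f$ and $b$, the numbers of forced and branching inferences, and
$s=r+f+b$;
\item $d=\max_\rho d(\rho)$, and $h$, the largest number of \rn{const}
inferences on a branch.
\end{itemize}
The number $k$ of Theorem~\ref{t:main} bounds $n$ in the \rn{var-3} inferences of
$\Der$. Unlike~\cite{CL}, we measure it in the derivation, because arities can
grow during reduction.

Time is measured on a word RAM that holds the input as syntax trees. The thunk
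$\kappa_c$ is allocated on first use. Lookups and extensions in $e$ and $\xi$
have unit cost, as they do when one counts transitions of the machine
of~\cite{CL}. (Balanced trees implement them with logarithmic overhead.) All
other work, including scheduling, is charged in full. The arguments of a value
are stored as a list of nonempty stacks with cached lengths. Concatenation then
takes constant time, and enumeration takes constant time per argument.

The next lemma relates $r$ to ordinary $\beta$-steps. Only the lower bound uses
it.

\begin{lemma} \label{l:cost}
Suppose that $\Der$ has $g$ inferences, and that each side of each goal reaches
its weak head normal form within $m$ steps. Suppose that applications in the
input, and constants unfolded in $\Der$, have at most $a$ arguments. Then
$r\le 2g(a+3)(2m+a+2)$.
\end{lemma}
\begin{proof}
At most $2g$ thunks are labels. By Lemma~\ref{l:eval}, the needed thunks make at
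most $2gm$ $\beta$-transitions in all. They can be finished, starting from the
root, in an execution where no other thunk runs. In that execution, each thunk
found in an environment was either born finished or bound by one of these
$\beta$-transitions. So at most $2gm$ thunks that make transitions are waited for
through environments.

The remaining waits are the initial states of thunks created by the last
transition rule. Such thunks, like the $\kappa_c$, never enter stacks or
environments. The needed ones therefore lie on chains of initial waits that
start at labels. The number of arguments decreases along a chain, so its length
is at most $a+1$. In all, at most $2g(m+a+2)$ needed thunks make transitions.
They have at most $2g(2m+a+2)$ segments, each of at most $a+3$ transitions.
\end{proof}

\section{Scheduling with shares} \label{s:scheduling}

The checker is made of \emph{threads}, which proceed by \emph{steps}. A thread
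is enrolled with a \emph{share} $\sigma\in(0,1]$. It keeps that share until it
takes its next step or is withdrawn. A step may enroll threads, including its
own, and withdraw others.

The scheduler has a clock with integer ticks. The \emph{period} of the share
$\sigma$ is the least power of two that is at least $1/\sigma$. A thread enrolled
at tick $\tau$ takes its step at the second multiple of its period strictly after
$\tau$.

\begin{lemma} \label{l:sched}
A thread with share $\sigma$ waits at most $4/\sigma$ ticks for its step. If the
enrolled shares always add up to at most $1$, then at most $T$ steps are taken
in the first $T$ ticks.
\end{lemma}
\begin{proof}
A wait lasts between one and two periods, hence between $1/\sigma$ and
$4/\sigma$ ticks. Credit every enrolled thread with its share at each tick. At
most $T$ is handed out, and a thread receives at least $1$ between its enrollment
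and its step.
\end{proof}

The scheduler keeps two doubly linked lists per period, for the threads due at
its next two multiples. At tick $\tau$ it visits only the periods that divide
$\tau$, which makes fewer than $2T$ visits in $T$ ticks. Given the period,
enrollment and withdrawal take constant time.

\section{Convertibility testing} \label{s:testing}

The checker alternates the instructions of two searches, each with its own
thunks and its own scheduler. The \emph{prover} can only answer $\T$, and the
\emph{refuter} can only answer $\F$.

\subsection{Obtaining values}

A thread that wants the value of $\alpha$ creates a \emph{cursor}: a private
stack of thunks that initially contains $\alpha$. While $\alpha$ is unfinished,
the thread can make a \emph{move}, which looks at the top thunk. If that thunk is
finished, it is popped. If it is in state $\wait~\gamma~\pi$ with $\gamma$
unfinished, then $\gamma$ is pushed. Otherwise its next transition is performed.
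The cursor is dropped once $\alpha$ is finished.

\begin{lemma} \label{l:cursor}
Consider a sequence of cursors for thunks needed by $\Der$, each created after
the thunk of the previous one is finished. These cursors make at most $3r$ moves
in total, whatever the other threads do.
\end{lemma}
\begin{proof}
The cursors contain only needed thunks, so they perform at most $r$ transitions.
A thunk is pushed only when unfinished. It is not already on the stack, since
waiting is acyclic. It is finished when it is popped or its cursor is dropped.
Each thunk is thus pushed at most once, which gives at most $r$ pushes and $r$
pops.
\end{proof}

\subsection{The prover}

\begin{figure}
\begin{flushleft}
\textbf{The procedure} $\solve(\alpha,\alpha',\xi,\ell)$:
\begin{enumerate}
\item[1.] Set $i=j=0$, $\alpha_0=\alpha$ and $\alpha'_0=\alpha'$.
\item[2.] Until $\alpha_i$ and $\alpha'_j$ both have rigid values, repeat the
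following. Each iteration is one step at level $\ell+\min(i,j)$.
  \begin{itemize}
  \item \emph{Left.} If $\alpha_i$ is unfinished, make one move for it.
  Otherwise, if its value is $[c~\pi]@\delta$, release the batch of cells
  $(i,0),\ldots,(i,j-1)$, set $\alpha_{i+1}=\delta$, and increment $i$.
  \item \emph{Right.} Do the same for $\alpha'_j$ and $j$, with the batch
  $(0,j),\ldots,(i-1,j)$.
  \end{itemize}
\item[3.] Continue at level $\ell'=\ell+\min(i,j)$. If \rn{lam} or \rn{var-1}
applies to $(\alpha_i,\alpha'_j,\xi)$, call $\solve$ on each premise in turn,
with level $\ell'$, then return. Otherwise, go to sleep.
\end{enumerate}
\smallskip
\textbf{The cell} $(i,j)$ of this call, a new thread at level
$\ell''=\ell+i+j+1$:
\begin{enumerate}
\item[4.] Start the next cell of the batch, if there is one.
\item[5.] If \rn{const} applies to $(\alpha_i,\alpha'_j,\xi)$, call $\solve$ on
each premise in turn, with level $\ell''$, then make the call that owns the cell
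return. Otherwise, go to sleep.
\end{enumerate}
\end{flushleft}
\caption{The prover. Releasing a nonempty batch starts its first cell.}
\label{f:prover}
\end{figure}

Figure~\ref{f:prover} shows the prover. A thread at \emph{level} $\ell$ has share
$K_*^{-\ell}$. A sleeping thread keeps its call stack but is not enrolled. The
first thread calls $\solve$ on the input with level $0$, and the prover answers
$\T$ when this call returns.

A call follows the two unfolding chains of \S\ref{s:intuitions} side by side. At
any time, the cells it has released are exactly the $(i',j')$ with $i'<i$ and
$j'<j$. The call returns either through line~3 or because one of its cells
succeeds. In both cases its cells, and all calls and threads descending from it,
are destroyed. The thread that made the call is then enrolled afresh at level
$\ell$ and resumes after the call, even if it was asleep.

\begin{lemma} \label{l:load}
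The enrolled shares of the prover always add up to at most $1$.
\end{lemma}
\begin{proof}
The \emph{load} of a live call is the total share of its thread and of all
threads descending from the call. We show, by induction on the tree of live
calls, that a call with level $\ell$ has load at most $K_*^{-\ell}$. Let $i,j$ be
its current indices. A cell $(i',j')$ contributes at most
$K_*^{-(\ell+i'+j'+1)}$, either as its own share or as the load of its pending
call. Likewise, the thread of the call contributes at most
$K_*^{-(\ell+\min(i,j))}$. Inequality~\eqref{e:kraft} with $p=i$ and $q=j$
concludes.
\end{proof}

A step takes constant time, once destructions are charged to the corresponding
creations. In particular, a cell finds the thunks of the next cell by following
one $\delta$ pointer. Distinct levels have distinct periods, since $K_*>2$, and
we index the scheduler's lists by level. The period of level $\ell+1$ is computed
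when the clock first reaches that of level $\ell$. This takes time polynomial in
$\ell$, which is negligible. By Lemmas~\ref{l:sched} and~\ref{l:load}, $T$ ticks
of the prover take time $\bigO(T)$.

\subsection{The refuter}

A thread of the refuter holds a triple $(\alpha,\alpha',\xi)$ and a share $1/N$.
The first thread holds the input, with $N=1$. A thread evaluates and unfolds its
left side until it is rigid, then its right side. If \rn{clash} applies, the
refuter answers $\F$. If \rn{lam} applies, the thread continues with the premise.
If both sides apply the same variable to $n$ arguments, the thread spends $n$
steps listing them. It is then replaced by $n$ threads of share $1/(Nn)$, one for
each pair.

The total share never increases. The $n$ listing steps pay for creating the new
threads and for computing their period by doubling. So $T$ ticks of the refuter
also take time $\bigO(T)$.

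\section{Performance analysis} \label{s:analysis}

\begin{theorem} \label{t:upper}
The checker of \S\ref{s:testing} is sound. Suppose that its input has a
derivation $\Der$ of $t\approx u:B$.
\begin{enumerate}
\item If $B=\T$, it stops in time $\bigO((r+f)(b-d+1)K_*^d)$, and hence in time
$\bigO((r+f)K_*^b)$.
\item If $B=\F$ and the \rn{var-3} inferences of $\Der$ have at most $k$
arguments, it stops in time $\bigO((r+f)\max(k,2)^b)$.
\end{enumerate}
The implied constants are absolute. In particular, the checker stops whenever
$t$ and $u$ have normal forms.
\end{theorem}

A call that returns has found a derivation of its goal, by induction on the
order of returns. A thread of the refuter that answers has followed a
refutation. Soundness thus follows from Lemma~\ref{l:rules}, as does the last
sentence once the two bounds are proved.

\subsection{Convertible terms} \label{s:positive}

\paragraph{Blocks.}
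Cut $\Der$ into \emph{blocks}. Read from the root, a block is a maximal run of
unfoldings, $p$ on the left and $q$ on the right, followed by a \emph{final}
inference $\rho^*$ that is not an unfolding. In a \emph{folded block}, $\rho^*$
is \rn{const}, and all $p+q+1$ inferences are branching. In a \emph{rigid block},
$\rho^*$ is \rn{lam} or \rn{var-1}, and at least the first $\min(p,q)$ inferences
are branching.

We attach \emph{critical calls} to blocks. The first call is critical for the
block at the root. Let $X$ be critical for some block. If the block is folded,
the calls made by the cell $(p,q)$ of $X$ are critical for the blocks of the
premises of $\rho^*$. If it is rigid, the calls made in line~3 of $X$ are.

Each block has at most one critical call, and the live critical calls form a
chain from the root. By induction, the level $\ell$ of a critical call is at most
the number of branching inferences that precede its block on the path from the
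root.

\paragraph{The critical thread.}
At a time before the prover answers, let $X$ be the innermost live critical
call. If its block is rigid, the \emph{critical thread} is the thread of $X$. If
its block is folded, the critical thread is the thread of $X$ until the cell
$(p,q)$ is released. The role then passes along the batch of $(p,q)$, and stays
with that cell once it is started.

The critical thread is always enrolled, because the test it makes in line~3 or~5
is the one that $\rho^*$ passes. Its level is at most $d(\rho^*)$. Indeed, in a
rigid block we have $i\le p$ and $j\le q$. In a folded block we have $i\le p$ or
$j\le q$ until $(p,q)$ is released, and the cells that precede $(p,q)$ in its
batch have smaller levels than it has.

A critical call may be made to return by a thread other than the critical one,
because another derivation was found first. We call this an \emph{interruption}.
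The ticks before the answer are covered by the waits for the steps of the
critical thread, together with the waits cut short by interruptions. A wait at
level $n$ lasts at most $4K_*^n$ ticks. We add up these waits in two groups.

For the loop of line~2, call the left side \emph{pending} if $i\le p$ and
$\alpha_i$ does not have a rigid value, and similarly for the right side. In each
iteration made by the critical thread, a pending side makes a move or an
increment. Its thunk labels a goal of $\Der$.

\paragraph{Bookkeeping.}
We charge each wait that does not end in a move of a pending side to an inference
$\rho$, in such a way that $\rho$ receives $\bigO(K_*^{d(\rho)})$ ticks.
\begin{itemize}
\item An increment from $i<p$ is charged to the inference $\rho$ of the block
that makes the $(i+1)$-th left unfolding. Its level $\ell+\min(i,j)$ is at most
$d(\rho)$, for the following reason. If $\rho$ is branching, so are all earlier
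inferences of the block, and $d(\rho)>\ell+i$. If $\rho$ is forced, its right
side is rigid. All $q$ right unfoldings then precede $\rho$ and are branching,
so $d(\rho)\ge\ell+q\ge\ell+j$. Increments from $j<q$ are symmetric.
\item The steps along the batch of $(p,q)$ have distinct levels, all at most
$d(\rho^*)$. Their waits form a geometric sum, which is charged to $\rho^*$.
\item The $\bigO(1)$ steps that start and complete the call for a premise of
$\rho^*$ are charged to the inference that concludes this premise.
\item There remain $\bigO(1)$ steps per block, including the increments from
$i=p$ and $j=q$. There is also at most one interrupted wait per block, since an
interruption ends the innermost critical call. These are charged to $\rho^*$.
\end{itemize}
The $n$-th branching inference in preorder has $d(\rho)\le\min(n,d)$. Up to a
constant factor, the total charge is therefore
\[ \sum_\rho K_*^{d(\rho)} ~\le~ fK_*^d+\sum_{n=1}^{b}K_*^{\min(n,d)}
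   ~=~ \bigO\big((f+b-d+1)K_*^d\big). \]

\paragraph{Moves.}
An interruption destroys cursors, whose pushes may have to be repeated. Let
\emph{phase} $n$ be the time during which exactly $n$ interruptions have
occurred. Within a phase, Lemma~\ref{l:cursor} applies to the cursors of pending
left sides, and also to those of pending right sides. A phase thus contains at
most $6r$ moves of pending sides.

A block without branching inference is rigid and has $\min(p,q)=0$. Its critical
call has no cells, so it can only return through line~3, by a step of the
critical thread. Hence the block of an interrupted call contains a branching
inference. In phase $n$, there are $n$ such blocks whose calls have returned, and
none of them is on the path from the root to the current $\rho^*$. It follows
that $n\le b$ and $d(\rho^*)\le\min(d,b-n)$. The moves account for at most
\[ \sum_{n=0}^{b}6r\cdot4K_*^{\min(d,\,b-n)} ~=~ \bigO\big(r\,(b-d+1)K_*^d\big) \]
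ticks. Adding the two groups proves the first bound of part~(1). The second
follows from $b-d+1\le K_*^{b-d}$. \qed

\subsection{Non-convertible terms}

A refutation is a single path without \rn{const}. Let $b_1$ of its branching
inferences be instances of \rn{var-3}, and $b_2$ be unfoldings. Let
$A\le k^{b_1}$ be the product of the arities of its \rn{var-3} inferences.

Until the refuter answers, one of its threads follows this path, up to the order
of unfoldings, with share at least $1/A$. It makes at most $3r$ moves, by
Lemma~\ref{l:cursor}, and $\bigO(1)$ steps for each forced inference or
unfolding. A \rn{var-3} inference with $n\ge2$ arguments, met with share $1/N$,
takes $\bigO(Nn)$ ticks. The successive values of $Nn$ at least double and do not
exceed $A$, so their sum is at most $2A$. The refuter therefore answers within
$\bigO((r+f+b_2)A)$ ticks. Since $1+b_2\le2^{b_2}$, this proves part~(2). \qed

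\medskip
Theorem~\ref{t:upper} gives the implication from (2) to (1) in
Theorem~\ref{t:main}. That implication remains true if more inferences, such as
\rn{var-1}, are counted as branching, since moving an inference from $f$ to $b$
does not decrease $(r+f)K^b$.

\section{Extensions} \label{s:extensions}

Two changes to the prover give the following refinement.

\begin{theorem} \label{t:ext}
Some sound checker satisfies the bounds of Theorem~\ref{t:upper} and, for every
derivation of $t\approx u:\T$, also stops in time $\bigO(W\log W)$, where
$W=s\cdot\min\big(K_*^d,\,(d+2)^{3h+1}\big)$.
\end{theorem}

It is obtained by interleaving the checker of \S\ref{s:testing} with the two
provers below.

\subsection{Sharing the search for a runnable thunk} \label{s:dynamic}

The factor $b-d+1$ in the count of moves comes from destroyed cursors. We replace
the cursors by one forest, in which a thunk in state $\wait~\gamma~\pi$ is a
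child of $\gamma$ while $\gamma$ is unfinished. An edge that would close a cycle
is omitted; this never happens to a needed thunk. A move for $\alpha$ finds the
root of the tree of $\alpha$ and performs its transition, if it has one.

Dynamic trees~\cite{ST} support linking, cutting and finding roots in amortized
time $\bigO(\log n)$ on $n$ nodes. A transition causes $\bigO(1)$ links, and each
cut is charged to its link. So $T$ ticks take time $\bigO(T\log T)$.

Every move of a pending side now performs a transition of a needed thunk, so
there are at most $r$ such moves over all phases. The bookkeeping of
\S\ref{s:positive} involves $\bigO(f+b)$ waits. The critical thread thus waits
$\bigO(s)$ times, and the prover answers within $\bigO(sK_*^d)$ ticks.

\subsection{Polynomial shares}

Keep the forest, and replace the level of a call by a pair of integers $(N,m)$,
initially $(1,0)$. The thread of a call has share $1/(N(m+\min(i,j)+1))$, and the
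calls of line~3 receive $(N,m+\min(i,j))$. For the cell $(i,j)$, put
$n=m+i+j+1$ and $N'=Nn(n+1)(n+2)$. The cell has share $1/N'$, and its calls
receive $(N',0)$.

We claim that the load of a call is at most $1/(N(m+1))$. By induction, the cells
$(i',j')$ with $\min(i',j')=a$ contribute at most
\[ \frac2N\sum_{n\ge m+2a+1}\frac1{n(n+1)(n+2)}
 = \frac1{N(m+2a+1)(m+2a+2)}
 \le \frac1N\Big(\frac1{m+a+1}-\frac1{m+a+2}\Big). \]
Released cells have $a<\min(i,j)$. Summing over these $a$ and adding the
contribution of the thread of the call proves the claim.

In $T$ ticks all the integers are polynomial in $T$, so periods can be computed
in time $\bigO(\log T)$. For the critical thread, the level bounds of
\S\ref{s:positive} show that $m+\min(i,j)\le d$, and that $N$ or $N'$ is a
product of at most $h$ factors $n(n+1)(n+2)$ with $n\le d$. Its share is
therefore at least $(d+2)^{-3h-1}$. It still waits $\bigO(s)$ times, which
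completes the proof of Theorem~\ref{t:ext}. \qed

\section{Lower bounds} \label{s:lower}

We now consider arbitrary deterministic checkers. We only use the fact that a
checker reads $\bigO(1)$ nodes of its input per unit of time.

\begin{theorem} \label{t:lower}
Let $K\ge1$.
\begin{enumerate}
\item If $K<k$, no sound deterministic checker stops in time $s^{\bigO(1)}K^b$
for all refutations whose \rn{var-3} inferences have at most $k$ arguments.
\item If $K<K_*$, no sound deterministic checker stops in time $s^{\bigO(1)}K^b$
for all derivations of convertibility. This holds even for simply typed inputs,
provided that recursive definitions are allowed.
\end{enumerate}
\end{theorem}

This gives the implication from (1) to (2) in Theorem~\ref{t:main}.

For part~(1), let $t$ be the complete $k$-ary tree of depth $n$ with the variable
$x$ at internal nodes and $z$ at the leaves. Changing one leaf of a second copy
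to $z'$ gives a refutation with $b=n$ and $s=\bigO(kn)$. For large $n$, the time
allowed for these inputs is too short to read all $k^n$ leaves. Run the checker
on $t\approx t$ for that long, and change a leaf that it has not read. It must
answer $\F$ on the changed input, so it also answers $\F$ on $t\approx t$. It is
therefore unsound.

Part~(2) uses the same argument. The difficulty is to build convertible terms
whose derivations can reach almost $K_*^b$ different leaves.

\subsection{The construction}

We use one base type $\iota$, free variables $z,z':\iota$ and $x:\iota\to\iota$,
and the Booleans $\btt=\lambda y\,y'.y$ and $\bff=\lambda y\,y'.y'$ of type
$\mathbb B=\iota\to\iota\to\iota$.

A \emph{test} on $n$ variables is a constant-free term $Q:\iota$ with free
variables among $p_1,\ldots,p_n:\mathbb B$ and $w,z:\iota$. We require that its
applications have at most two arguments. We also require that, for each
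assignment of $\btt$ or $\bff$ to the $p_i$, it weak head reduces to $z$ (it
\emph{accepts}) or to $w$ (it \emph{rejects}). Let $\|Q\|$ be the greatest length
of these reductions.

Fix integers $U,D\ge1$, and put
\[ P=(U+1)^D, \qquad M=\binom{U+D}{D}, \qquad L=\lfloor\log_2M\rfloor . \]
A tuple $\vec\imath\in\mathbb N^D$ is \emph{cheap} if its sum is at most $U$.
There are $M$ cheap tuples. Their \emph{positions}
$\sum_\ell i_\ell(U+1)^{\ell-1}$ are distinct and less than $P$. We can therefore
assign to each $q<P$ a string $\bar q$ of $L$ Booleans, so that every string is
assigned to the position of some cheap tuple.

A \emph{token} is either the term $\I=\lambda y.y$ or the constant $\idc$, whose
definition is $\I$. Tokens have type $\Theta\to\Theta$, where
$\Theta=(\mathbb B^L\to\iota\to\iota)\to\iota\to\iota$. For
$\vec\tau=\tau_0\cdots\tau_{P-1}$ and $\tau$ of that type, the \emph{selector}
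$S[\vec\tau,\tau]:\Theta$ is the term $S_0$ given by
\[ S_P=\lambda g\,w.\,w, \qquad
   S_q=\lambda g\,w.\;x~\big(\tau_q~(\tau~S_{q+1})~g~(g~\bar q~w)\big)
   \quad (q<P). \]

Let $Q$ be a test on $n=2LN$ variables. The construction has stages
$e=0,\ldots,N-1$, each of which chooses $2L$ Booleans. At stage $e$, let $\Gamma$
be the list of parameters $\mu~\nu~\vec\mu~\vec\nu~\vec p$. Here $\mu$ and $\nu$
are token variables, $\vec\mu$ and $\vec\nu$ are lists of $P$ token variables,
and $\vec p$ is a list of $2Le$ Boolean variables. For $1\le\ell\le D$, the list
$\mathrm{rot}_\ell\Gamma$ is obtained by shifting both $\vec\mu$ and $\vec\nu$
cyclically by $(U+1)^{\ell-1}$ places to the right. We use the abbreviations
\begin{align*}
R_{e,D+1}[\Gamma;w] &= S[\vec\mu,\nu]~(H_e~\mu~\nu~\vec\nu~\vec p)~w\\
R_{e,\ell}[\Gamma;w] &= C_{e,\ell}~\Gamma~\big(R_{e,\ell+1}[\Gamma;w]\big)
   \qquad (1\le\ell\le D)
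\end{align*}
and define the following constants, where $\vec y$ has length $L$:
\begin{align*}
C_{e,\ell} &:= \lambda\Gamma\,w.\;R_{e,\ell}[\mathrm{rot}_\ell\Gamma;w]\\
H_e &:= \lambda\mu\,\nu\,\vec\nu\,\vec p\,\vec y\,w.\;
        S[\vec\nu,\mu]~(E_{e+1}~\mu~\nu~\vec p~\vec y)~w\\
E_e &:= \lambda\mu\,\nu\,\vec p\,w.\;
        R_{e,1}[\mu,\nu,(\mu,\I,\ldots,\I),(\nu,\I,\ldots,\I),\vec p\,;w]\\
E_N &:= \lambda\mu\,\nu\,p_1\cdots p_n\,w.\;Q .
\end{align*}
The two input terms are
\[ t_Q=E_0~\idc~\I~z \qquad\text{and}\qquad u_Q=E_0~\I~\idc~z' . \]
The input is simply typed, and only the $C_{e,\ell}$ are recursive. It contains
$Q$ once, and the rest has size $\bigO(n^2)$. Implied constants in this section
may depend on $U$ and $D$.

The idea is as follows. Left unfoldings of the $C_{e,\ell}$ move a token $\idc$
within $\vec\mu$, and right unfoldings move one within $\vec\nu$. Each side thus
records its choices, while its parameters remain convertible with those of the
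other side. The two selectors then turn these records into Booleans that both
sides know.

\subsection{Accepting tests have cheap derivations}

\begin{lemma} \label{l:selector}
Let $q^*<P$. Let $S'$ be the selector with $\tau_{q^*}=\idc$ and all other tokens
$\I$. Let $S''$ be the selector with $\tau=\idc$ and all other tokens $\I$. For
all terms $G',G'',W',W''$ there are terms $V',V''$ such that
$S'~G'~W'\approx S''~G''~W'':\T$ follows from
\[ G'\approx G'':\T \qquad\text{and}\qquad
   G'~\overline{q^*}~V'\approx G''~\overline{q^*}~V'':\T \]
by $\bigO(1)$ inferences, exactly one of which is branching. The same holds with
the two sides exchanged.
\end{lemma}
\begin{proof}
For $q<P$, rule \rn{var-1} reduces a goal $S'_q~G'~W'\approx S''_q~G''~W''$ to
\[ \tau_q~(\I~S'_{q+1})~G'~(G'~\bar q~W') ~\approx~
   \I~(\idc~S''_{q+1})~G''~(G''~\bar q~W''). \]
The right side evaluates to $\idc$ applied to three arguments. If $q\ne q^*$, the
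left side reduces to $S'_{q+1}~G'~(G'~\bar q~W')$. This evaluates to a rigid term
provided that $q+1<P$ or $G'$ is a variable. Unfolding $\idc$ on the right is
then forced. Up to $\bigO(1)$ weak head steps, it leads to a goal of the initial
form with $q+1$ in place of $q$.

Forced inferences thus take us from $q=0$ to $q=q^*$. There, both sides apply
$\idc$ to three arguments, and we use \rn{const}. Its second and third premises
are the two hypotheses. Its first premise is
$\I~S'_{q^*+1}\approx S''_{q^*+1}$. Apply \rn{lam} twice, and repeat the forced
inferences above with $G'=G''=g$ and $W'=W''=w$ variables. At $q=P$, both sides
evaluate to the same constant-free normal form, and \rn{lam} and \rn{var-1}
conclude.
\end{proof}

\begin{lemma} \label{l:yes}
If $Q$ accepts some assignment, then $t_Q\approx u_Q:\T$ has a derivation with
$b\le N(2U+D+8)+2$ and with $s$ polynomial in $n+\|Q\|$.
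\end{lemma}
\begin{proof}
Let $\vec a_e$ consist of the first $2Le$ Booleans of an accepted assignment. We
derive
\[ E_e~\idc~\I~\vec a_e~W'\approx E_e~\I~\idc~\vec a_e~W'':\T \]
for all terms $W',W''$, by downward induction on $e$. For $e=N$, two unfoldings
lead to $z\approx z$. For $e<N$, choose cheap tuples $\vec\imath$ and
$\vec\jmath$ whose positions $q$ and $q'$ satisfy
$\vec a_{e+1}=\vec a_e~\bar q~\overline{q'}$, and proceed as follows.
\begin{enumerate}
\item Unfold $E_e$ on both sides. This takes two branching inferences and gives
two instances of $R_{e,1}$.
\item For $\ell=1,\ldots,D$, unfold $C_{e,\ell}$ $i_\ell$ times on the left and
$j_\ell$ times on the right, then apply \rn{const}. An unfolding turns
$R_{e,\ell}[\Gamma;W]$ into
$R_{e,\ell}[\mathrm{rot}_\ell\Gamma;R_{e,\ell+1}[\Gamma;W]]$. So the last premise
of \rn{const} compares two instances of $R_{e,\ell+1}$, with the rotated
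parameters. The other premises compare equal Booleans, or two tokens. The
constant $\idc$ occurs only among $\mu,\vec\mu$ on the left and only among
$\nu,\vec\nu$ on the right. It always faces $\I$, so these premises need only
forced inferences. This takes at most $2U+D$ branching inferences.
\item On the left, $\vec\mu$ now has $\idc$ exactly at position $q$. On the
right, $\vec\nu$ has $\idc$ exactly at position $q'$. Apply
Lemma~\ref{l:selector} with $q^*=q$. Its first hypothesis compares two partial
applications of $H_e$, and follows from one \rn{const} and forced inferences.
This takes two branching inferences.
\item The second hypothesis compares two applications of $H_e$ with
$\vec y=\bar q$. Unfold both, with at most two branching inferences.
\item Apply Lemma~\ref{l:selector} with $q^*=q'$ and the sides exchanged. As in
item~(3), this takes two branching inferences. The remaining hypothesis is the
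goal for $e+1$.
\end{enumerate}
A stage uses at most $2U+D+8$ branching inferences, and $\bigO(n)$ inferences in
all. Every term in a goal reaches weak head normal form in $\bigO(n+\|Q\|)$
steps, and all arities are $\bigO(n)$. Lemma~\ref{l:cost} bounds $r$.
\end{proof}

\subsection{Rejecting tests give non-convertible terms}

\begin{lemma} \label{l:no}
If $Q$ rejects every assignment, then $t_Q$ and $u_Q$ are not convertible.
\end{lemma}
\begin{proof}
Interpret $\iota$ as $\{0,1\}$ and function types as full function spaces.
Interpret $z$ as $0$, $z'$ as $1$, and $x$ and $\idc$ as identities. Call a list
of parameters \emph{good} if its tokens are the identity and its Booleans denote
$\btt$ or $\bff$. Interpret $C_{e,\ell}~\Gamma~w$ as $w$ if $\Gamma$ is good, and
as $0$ otherwise. Interpret $E_N,H_{N-1},E_{N-1},\ldots,H_0,E_0$, in this order,
by their definitions.

On good parameters, $E_N$ returns its last argument $w$, because $Q$ always
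rejects. A selector with identity tokens, applied to $G$ and $w$, returns $w$
whenever every $G~\bar q$ is the identity. By downward induction on $e$, all of
$H_e$, $R_{e,\ell}$ and $E_e$ return $w$ on good parameters.

Rotation preserves and reflects goodness. The body of $C_{e,\ell}$ therefore
denotes $w$ if $\Gamma$ is good and $0$ otherwise, as $C_{e,\ell}~\Gamma~w$ does.
Hence all defining equations hold, and typed $\beta\delta$-reduction preserves
denotations. The terms $t_Q$ and $u_Q$ denote $0$ and $1$.

If they were convertible, they would have a common reduct. Since it is simply
typed, we may take it $\beta$-normal. A $\beta$-normal term has only one typing
derivation at type $\iota$, given the types of its variables and constants. It
would denote both $0$ and $1$, a contradiction.
\end{proof}

\subsection{Counting}

We finish the proof of Theorem~\ref{t:lower}(2). For $m\ge1$, the sum
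$\sum_U\binom{m-U}{U}$ is the Fibonacci number $F_{m+1}\ge\varphi^{m-1}$. So for
some $U$, and $D=m-2U$, we have $M\ge\varphi^{m-1}/(m+1)$. For large $m$ this
forces $U,D\ge1$. Since $K<\varphi^2$, we can fix $m$ so large that
\[ K^{m+8} ~<~ M^2/4 ~\le~ 2^{2L}. \]
The derivations of Lemma~\ref{l:yes} then satisfy
$K^b=\bigO(2^{(1-\varepsilon)n})$ for some $\varepsilon>0$ independent of $N$.

Let $Q_\emptyset$ be the complete decision tree on $p_1,\ldots,p_n$, with nodes
$p_i~Q'~Q''$ and with $w$ at all $2^n$ leaves. Let $Q_a$ be obtained by changing
the leaf of the assignment $a$ to $z$. These tests have $\|Q\|=\bigO(n)$. A
checker with the assumed time bound answers $\T$ on the input built from any
$Q_a$ within time $T=n^{\bigO(1)}2^{(1-\varepsilon)n}$.

Run it for time $T$ on the input built from $Q_\emptyset$. For large $N$, it does
not read the leaf of some assignment $a$. It then behaves as it does on $Q_a$,
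and answers $\T$. By Lemma~\ref{l:no}, it is unsound. \qed

\subsection{Small inputs}

The inputs above have size exponential in $b$. A time bound that includes the
input size escapes this argument, but improving its base would have the following
consequence.

\begin{corollary} \label{c:sat}
Let $1\le K<K_*$. Suppose that a sound checker stops in time
$(s+n_0)^{\bigO(1)}K^b$ for all derivations of convertibility, where $n_0$ is the
size of the input and definitions may be recursive. Then, for some
$\varepsilon>0$, satisfiability of Boolean circuits with $n$ inputs and $m$ gates
can be decided in time $2^{(1-\varepsilon)n}(n+m)^{\bigO(1)}$.
\end{corollary}
\begin{proof}
Choose $U$ and $D$ as above, and pad $n$ to a multiple of $2L$. We may assume
that the gates $y_1,\ldots,y_m$ are NAND gates in topological order, with output
$y_m$. If $y_j$ has operands $a$ and $a'$, put
\[ Q_j=\big(\lambda g.\;a~(a'~(g~\bff)~(g~\btt))~(g~\btt)\big)~(\lambda y_j.\,Q_{j+1}),
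   \qquad Q_{m+1}=y_m~z~w . \]
Then $Q_1$ is a test of size $\bigO(m)$, with $\|Q_1\|=\bigO(m)$, that accepts
exactly the satisfying assignments. Run the checker on
$t_{Q_1}\approx u_{Q_1}$ for the time allowed by Lemma~\ref{l:yes}. By
Lemmas~\ref{l:yes} and~\ref{l:no}, it answers $\T$ exactly when the circuit is
satisfiable.
\end{proof}

The corollary is an implication, and we assume no hardness hypothesis.
See~\cite{MIT} for a recent discussion of such hypotheses.

\section{Related work} \label{s:related}

\subsection{Convertibility checking}

The closest work is that of Courant and Leroy~\cite{CL,Courant}. The evaluator,
the inference rules, the view of checking as proof search, and the proposal to
divide shares of time at branching steps are theirs. They also avoid reaching a
pair of unfoldings in several orders, by freezing constants or by sharing
processes; our cells serve the same purpose. This paper adds the weights of
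inequality~\eqref{e:kraft}, an analysis that accounts for shared evaluation and
scheduling overhead, the bounds in terms of $d$ and $h$, and the lower bounds.

Comparing terms through their weak head normal forms goes back at least to
Coquand~\cite{Coquand96}. His recent checker Unit~\cite{Unit} follows a fixed
policy, which tries the arguments of a common constant before unfolding.
Felicissimo, Lennon-Bertrand and Leray~\cite{FLL} derive the completeness of
incremental checkers for dependent type theory from the existence of normal
forms and from the injectivity and disjointness of type formers. Accattoli,
Condoluci and Sacerdoti Coen~\cite{ACS,CAS} decide convertibility in time linear
in the input size and in the number of call-by-value steps to normal form. That
number can be arbitrarily larger than the size of a derivation that uses
\rn{const}.

\subsection{Weighted search and scheduling}

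Giving each candidate a fraction of time that decreases exponentially with the
length of its description is Levin's universal search~\cite{Levin}.
Inequality~\eqref{e:kraft} plays the role of Kraft's inequality there. Orseau,
Lelis, Lattimore and Weber~\cite{Orseau} adapt the idea to trees, and bound the
number of expansions by the depth of a target node divided by its probability.
Our refuter is essentially an instance of their method. The prover must find a
whole tree, whose branches share evaluations and can be pre-empted by other
solutions.

The scheduler of \S\ref{s:scheduling} is a rounded form of stride
scheduling~\cite{WW}. Letting a thread work on whatever blocks it resembles
priority inheritance~\cite{SRL}. The last step of each lower bound is the usual
adversary argument for unordered search.

\subsection{Cost of lazy evaluation}

Lemmas~\ref{l:eval} and~\ref{l:cost} follow a standard method: read machine
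states back as terms, then bound the administrative transitions, as Accattoli,
Barenbaum and Mazza do~\cite{ABM}. Biernacka, Charatonik and Drab~\cite{BCD}
analyze a strong call-by-need machine that is close to the constant-free part of
the evaluator.

\section{Conclusions and further work} \label{s:conclusions}

Convertibility can be checked in time linear in the reduction steps and forced
steps of any derivation, and exponential only in its branching steps. For the
untyped calculus with recursive definitions, the best base of this exponential
is $\max(k,\varphi^2)$.

Several questions remain. The terms that witness the bound $\varphi^2$ are not
normalizing. On strongly normalizing inputs, Theorems~\ref{t:upper}
and~\ref{t:lower}(1) still give the exact base for $k\ge3$. For $k=2$ they only
place it between $2$ and $\varphi^2$, and we do not know the best base for
strongly normalizing convertible terms. Our derivations share evaluations but not
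subgoals, and they do not cover $\eta$-conversion or inductive types. Finally,
the proofs have not been mechanized and the checker has not been implemented, so
its constant factors remain to be measured.

\begin{thebibliography}{99}

\bibitem{ABM} B.~Accattoli, P.~Barenbaum and D.~Mazza.
Distilling abstract machines. In \emph{ICFP}, 2014.

\bibitem{ACS} B.~Accattoli, A.~Condoluci and C.~Sacerdoti Coen.
Strong call-by-value is reasonable, implosively. In \emph{LICS}, 2021.
arXiv:2102.06928.

\bibitem{BCD} M.~Biernacka, W.~Charatonik and T.~Drab.
A simple and efficient implementation of strong call by need by an abstract
machine. \emph{Proc. ACM Program. Lang.} 6(ICFP), 2022.

\bibitem{CAS} A.~Condoluci, B.~Accattoli and C.~Sacerdoti Coen.
Sharing equality is linear. In \emph{PPDP}, 2019. arXiv:1907.06101.

\bibitem{Coquand96} T.~Coquand.
An algorithm for type-checking dependent types.
\emph{Science of Computer Programming} 26, 1996.

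\bibitem{Unit} T.~Coquand.
Unit: a type checker for dependent type theory. arXiv:2610.34264, 2026.

\bibitem{Courant} N.~Courant.
\emph{Towards an efficient and formally-verified convertibility checker}.
PhD thesis, Universit\'e Paris Cit\'e, 2024. HAL tel-04884688.

\bibitem{CL} N.~Courant and X.~Leroy.
A lazy, concurrent convertibility checker.
\emph{Proc. ACM Program. Lang.} 10(POPL), article 53, 2026. arXiv:2510.18418.

\bibitem{FLL} T.~Felicissimo, M.~Lennon-Bertrand and Y.~Leray.
From reduction-free to algorithmic normalisation in dependent type theory.
arXiv:2612.35042, 2026.

\bibitem{Klop} J.~W. Klop.
\emph{Combinatory Reduction Systems}. PhD thesis, Utrecht University, 1980.

\bibitem{Levin} L.~A. Levin.
Universal sequential search problems.
\emph{Problems of Information Transmission} 9(3), 1973.

\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez,
M.~Hecher, J.~Li and J.~Lynch.
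ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem{Orseau} L.~Orseau, L.~H.~S. Lelis, T.~Lattimore and T.~Weber.
Single-agent policy tree search with guarantees. In \emph{NeurIPS}, 2018.
arXiv:1811.10928.

\bibitem{SRL} L.~Sha, R.~Rajkumar and J.~P. Lehoczky.
Priority inheritance protocols: an approach to real-time synchronization.
\emph{IEEE Transactions on Computers} 39(9), 1990.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
\emph{Journal of Computer and System Sciences} 26(3), 1983.

\bibitem{WW} C.~A. Waldspurger and W.~E. Weihl.
Stride scheduling: deterministic proportional-share resource management.
Technical memorandum MIT/LCS/TM-528, 1995.

\end{thebibliography}

\end{document}
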